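\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\bm 1}

\begin{document}

\title[Copulas of explicit models]{Copulas of explicit models lie in an iterated-logarithm neighborhood of a generalized Pareto copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a random vector explicit if it is a function of finitely many latent variables, where the function and the latent density are definable from arithmetic, $\exp$ and restricted analytic functions. We prove that the copula of every explicit random vector with continuous margins is in the max-domain of attraction of an extreme value distribution. Its relative distance from a generalized Pareto copula is bounded in the tail by the reciprocal of an iterated logarithm. The number of iterations depends on the model, and every number occurs. We then determine all intermediate threshold sequences for which the $\chi^2$-statistic of Aulbach and Falk keeps its null limit on the whole class, with no $\delta$-neighborhood assumption: $(\log n)^2$ expected exceedances per margin are admissible, whereas $(\log n)^{2+\eps}$ are not. The main tool is that finite parametric integrals of nonnegative definable functions are definable up to a factor arbitrarily close to one.
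\end{abstract}

\maketitle

\section{Introduction}

Let $\bm X$ be a random vector (rv) in $\R^d$ with continuous distribution function (df) and copula $C$. Put
\[
\ell_c(\bm x):=\frac{1-C(\one-c\bm x)}{c},\qquad \bm x\in[0,1/c]^d,\ 0<c\le1 .
\]
The copula satisfies the \emph{extreme value condition} if $C^n(\one+\bm x/n)$ converges to an extreme value df (EVD) $\exp(-\norm{\bm x}_D)$, $\bm x\le\bm 0$. By \cite[Corollary 2.2]{ABF} this amounts to
\begin{equation}\label{eq:ev}
C(\bm u)=1-\norm{\bm u-\one}_D+o(\norm{\bm u-\one}),\qquad \bm u\uparrow\one .
\end{equation}
If the remainder vanishes near $\one$, then $C$ is a \emph{generalized Pareto copula} (GPC). If it is $O(\norm{\bm u-\one}^{1+\delta})$, then $C$ is in the \emph{$\delta$-neighborhood} of a GPC.

Aulbach and Falk \cite{AF} derive a $\chi^2$-test for the $\delta$-neighborhood. They remark that copulas violating \eqref{eq:ev} are hard to find, and they construct one from a rational function of two latent variables, one of which has df $u(1+\lambda\sin(\log u))$. Other examples are given in \cite{KA} and \cite[Appendix A.2]{Liu}. This raises two questions. Must an oscillating function be put in by hand, or can \eqref{eq:ev} fail merely because latent variables are integrated out? And how much of the limit theorem for the test survives without the $\delta$-neighborhood?

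Condition \eqref{eq:ev} has usually been verified one family at a time; see \cite{HL,Op} for elliptical distributions, \cite{CS} for Archimedean copulas, \cite{JLN} for vines and \cite{EOW} for tail dependence in random scale constructions. We consider instead all \emph{explicit} models $\bm X=g(\bm Y)$. Roughly, $\bm Y$ is finite dimensional, and $g$ and the density of $\bm Y$ are given by finite formulas without periodic functions on unbounded domains. Section \ref{sec:explicit} contains the definition. No condition is imposed on moments, on the tails of the latent variables or on their dependence.

The difficulty is that the df of such a model is an integral depending on parameters. Definable functions do not oscillate, but integration leads out of their class \cite{DMM97}. Antiderivatives in one variable, without parameters, are covered by \cite{Sp}. Parametric integrals of globally subanalytic functions and their logarithms are described in \cite{CLR,CM}, but this excludes even the normal density. The definable approximations of volumes in \cite{KM} have an additive error and so give no information on small probabilities. In Section \ref{sec:int} we obtain an approximation with small \emph{relative} error, uniformly in the parameters. We know of no earlier result of this kind that allows $\exp$ on the whole line.

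Section \ref{sec:nbh} answers the first question. Write
\[
L_1(c):=\log\frac1c,\qquad L_{\nu+1}:=\log L_\nu,\qquad
\beta_\nu:=\frac1{L_1\cdots L_{\nu-1}L_\nu^2}.
\]
Every explicit model with continuous margins satisfies \eqref{eq:ev}, with relative remainder $O(1/L_\nu)$ for some $\nu$, and no single $\nu$ serves all models. Thus the example in \cite{AF} cannot be replaced by an explicit one, whatever finite number of latent variables is used.

Section \ref{sec:test} answers the second question. For thresholds $1-c_n$ with $c_n\to0$ and $nc_n\to\infty$, the test statistic has its null limit for all explicit copulas if and only if (iff) $nc_n\beta_\nu(c_n)^2\to0$ for all $\nu$. Section \ref{sec:proc} shows what remains true for stochastic processes, and that the number of latent variables has to be finite.

\section{Explicit models}\label{sec:explicit}

Let $\R_{\rm an}$ be the ordered real field together with the restrictions to compact boxes of all functions that are analytic near the box. We fix a polynomially bounded o-minimal expansion $\cS$ of $\R_{\rm an}$; the reader may take $\cS=\R_{\rm an}$. A set or function is \emph{definable} if it is described by a first order formula using $\cS$, real constants and $\exp:\R\to\R$. It is \emph{$\cS$-definable} if $\exp$ is not needed. The definable functions are closed under arithmetic, composition, finite case distinctions, inversion, suprema, limits and differentiation.

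We use the following facts from \cite[Theorem B]{DS}; for $\cS=\R_{\rm an}$ see also \cite{DMM94}.
\begin{enumerate}
\item[(D1)] The structure $(\cS,\exp)$ is o-minimal, i.e., each definable subset of $\R$ is a finite union of points and intervals.
\item[(D2)] Each definable function is, on each of finitely many definable pieces, a composition of $\cS$-definable functions, $\exp$ and $\log$.
\item[(D3)] Each definable function $\R\to\R$ is bounded near $+\infty$ by an iterate of $\exp$.
\end{enumerate}
By (D1) we have smooth cell decomposition, definable choice and the monotonicity theorem \cite[Chapters 3, 6 and 7]{D98}. The latter says that a definable function of one variable is continuous and either constant or strictly monotone between finitely many points. The number of these points is bounded in a definable family.

\begin{defn}
A rv $\bm X$ is \emph{explicit} if $\bm X=_Dg(\bm Y)$, where $\bm Y$ has a definable Lebesgue density on some $\R^q$ and $g:\R^q\to\R^d$ is definable. A copula is \emph{explicit} if it is the copula of an explicit rv with continuous margins.
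\end{defn}

\begin{exam}[Latent variables]
The normal, gamma, beta, $t$ and generalized inverse Gaussian densities are definable. Hence polynomials in normal variables, linear factor models and location-scale mixtures built from these laws are explicit. So are their images under neural networks with ReLU or logistic activation.

A vine or factor copula is explicit if the conditional df of its pair copulas are definable, since it is simulated from uniform variables by composing these df and their inverses. This covers Clayton, Gumbel, Frank and $t$ pair copulas. It covers normal pair copulas if $\cS$ is the structure of multisummable series from \cite{DS}, in which Mills' ratio is definable near $+\infty$.
\end{exam}

\begin{exam}[Closed form]\label{ex:closed}
Every rv with a definable df is explicit. Indeed,
\[
\liminf_{h\downarrow0}P\bigl(X_j\le y\mid (X_1,\dots,X_{j-1})\in\bm x+[-h,h]^{j-1}\bigr)
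\]
is then definable in $(\bm x,y)$ and nondecreasing in $y$. By Besicovitch's differentiation theorem, for almost every value $\bm x$ of $(X_1,\dots,X_{j-1})$ it equals the conditional df at all rational $y$. Taking conditional quantiles successively gives a definable $g$ with $g(\bm Y)=_D\bm X$ for $\bm Y$ uniform on $(0,1)^d$.
\end{exam}

\section{Integration up to a factor}\label{sec:int}

The next result turns every definable family of finite densities into almost uniform ones by a definable substitution.

\begin{theorem}\label{thm:int}
Let $f:\R^p\times\R^q\to[0,\infty)$ be definable with $\int f(t,y)\,dy<\infty$ for each $t$, and let $\eps>0$. There are definable functions
\[
J:\R^p\to[0,\infty),\quad \psi:\R^p\times(0,1)^q\to\R^q,\quad h:\R^p\times(0,1)^q\to[e^{-\eps},e^{\eps}]
\]
such that, for all $t$ and all Borel functions $\varphi\ge0$,
\begin{equation}\label{eq:subst}
\int_{\R^q}\varphi(y)f(t,y)\,dy=J(t)\int_{(0,1)^q}\varphi(\psi(t,u))\,h(t,u)\,du .
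\end{equation}
In particular, $e^{-\eps}J(t)\le\int f(t,y)\,dy\le e^{\eps}J(t)$ for all $t$.
\end{theorem}

It rests on the existence of approximate antiderivatives.

\begin{lemma}\label{lem:anti}
Let $f:\R^p\times\R\to[0,\infty)$ be definable and $\eps>0$. There is a finite set $\mathcal G$ of definable functions with the following property. For each $t$ and all but finitely many $x$ with $f(t,x)>0$, some $G\in\mathcal G$ satisfies
\begin{equation}\label{eq:anti}
\partial_xG(t,x)\text{ exists and }\ e^{-\eps}\le\frac{\partial_xG(t,x)}{f(t,x)}\le e^{\eps}.
\end{equation}
\end{lemma}

The proof borrows three ideas. Repeated centering and taking of logarithms comes from the preparation theorem of Lion and Rolin \cite{LR}. Uniformity in $t$ is obtained by compactness, as in \cite{DS02}. The connection between finite rank and asymptotic integration is due to Rosenlicht \cite{Ro} for Hardy fields, which is the case without parameters.

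We work in an elementary extension $\cN$ of $(\cS,\exp)$. For $a,b\in\cN$ write $a\preceq b$ if $\abs a\le K\abs b$ for some real $K>0$, and $a\prec b$ if this holds for all real $K>0$. Write $a\asymp b$ if $a\preceq b\preceq a$. We need the \emph{valuation inequality} for polynomially bounded structures \cite[Section 5]{D97}, which originates in \cite{Wi}, in the following form.
\begin{enumerate}
\item[(V)] Let $\R\subset\cM\subset\cN$, where $\cM$ is closed under $\cS$-definable functions. Let $\cK$ be the closure of $\cM$ and $s$ further elements of $\cN$ under these functions. For any nonzero $z_0,\dots,z_s\in\cK$ there are real $\alpha_0,\dots,\alpha_s$, not all zero, and $b\in\cM$ with $\prod_i\abs{z_i}^{\alpha_i}\asymp b$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
Suppose the lemma is false. Given finitely many definable functions $G$ on $\R^{p+1}$ and $\theta$ on $\R^p$, we then find $(t,x)$ with $f(t,x)>0$ such that \eqref{eq:anti} fails for each $G$ and $x\ne\theta(t)$ for each $\theta$. By the compactness theorem, some elementary extension $\cN$ contains a point $(t,x)$ with these properties for \emph{all} definable $G$ and $\theta$. Put
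\[
\cM:=\{\theta(t):\theta\text{ definable}\},\qquad \cF:=\{G(t,x):G\text{ definable}\}.
\]
These fields contain $\R$ and are closed under definable functions, and $x\in\cF\setminus\cM$. Since $\cN$ is o-minimal, we have the following principle.
\begin{enumerate}
\item[($*$)] A property which is definable with parameters from $\cM$ and holds at $\xi\in\cF\setminus\cM$ holds on an interval $(a,b)\ni\xi$ with $a,b\in\cM\cup\{\pm\infty\}$.
\end{enumerate}
By ($*$) and the monotonicity theorem, $G(t,x)':=\partial_xG(t,x)$ is a well defined derivation on $\cF$ with kernel $\cM$. Moreover, each $\xi\in\cF\setminus\cM$ is a strictly monotone function of $x$ on such an interval. Hence every $g\in\cF$ is a function of $\xi$ that is definable over $\cM$, and its derivative at $\xi$ is $dg/d\xi=g'/\xi'$.

From now on $f$ denotes the element $f(t,x)$ of $\cF$. If $g'\asymp f$, then $\lambda g'/f-1\prec1$ for some real $\lambda$, so that $\lambda g$ provides a solution of \eqref{eq:anti}. Therefore
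\begin{equation}\label{eq:none}
\text{no }g\in\cF\text{ satisfies }g'\asymp f .
\end{equation}
We derive a contradiction in five steps.

\emph{Step 1.} For $\xi\in\cF\setminus\cM$ put $f_\xi:=f/\xi'$. If $f_\xi\asymp b\in\cM$, then $(b\xi)'\asymp f$. Thus $f_\xi\not\asymp b$ for all $b\in\cM$. In particular $df_\xi/d\xi\ne0$, and we can put $r_\xi:=f_\xi/(df_\xi/d\xi)$. As $(f_\xi r_\xi)'=f\cdot(1+dr_\xi/d\xi)$, we obtain from \eqref{eq:none}
\begin{equation}\label{eq:slope}
\abs{dr_\xi/d\xi}\ge 1/2 .
\end{equation}

\emph{Step 2. Each $\xi\in\cF\setminus\cM$ has a center, i.e., some $\gamma\in\cM$ with $\xi-\gamma\not\asymp b$ for all $b\in\cM$.}

Assume not. Then $\abs\xi$ is bounded by an element of $\cM$. Also, for each $\gamma\in\cM$ there is $\tilde\gamma\in\cM$ with $\xi-\tilde\gamma\prec\xi-\gamma$: if $\xi-\gamma\asymp b$, add a suitable real multiple of $b$ to $\gamma$.

Write $f_\xi=\phi(\xi)$ with $\phi$ definable over $\cM$, let a dot denote the derivative, and put $r:=\phi/\dot\phi$. By ($*$) and \eqref{eq:slope} there are $a<\xi<b$ with $a,b\in\cM$ such that on $(a,b)$ the function $\phi$ is $C^2$, $\phi$ and $\dot\phi$ have no zero, and $\abs{\dot r}\ge1/2$. Since $r$ has no zero,
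\[
\abs{r(v)}\ge\tfrac12\min(v-a,b-v),\qquad a<v<b .
\]
Put $\mu:=\min(\xi-a,b-\xi)$ and choose $\gamma\in\cM$ with $\xi-\gamma\prec\mu$. Between $\gamma$ and $\xi$ we have $\abs r\ge\mu/4$, and the mean value theorem gives
\[
\abs{\log(\phi(\xi)/\phi(\gamma))}\le4\abs{\xi-\gamma}/\mu\prec1 .
\]
Hence $f_\xi\asymp\phi(\gamma)\in\cM$, contrary to Step 1.

\emph{Step 3.} Put $x_0:=x$. Given $x_i\in\cF\setminus\cM$, choose a center $\gamma_i$ of $x_i$ and put
\[
y_i:=\abs{x_i-\gamma_i},\qquad x_{i+1}:=\log y_i\in\cF\setminus\cM,\qquad f_i:=f_{x_i}.
\]
Then $\abs{x_i'}=1/(y_0\cdots y_{i-1})$ and $\abs{f_i}=f\,y_0\cdots y_{i-1}$.

Let $i\ge1$. We have $1\prec x_i-b$ for all $b\in\cM$, because otherwise $y_{i-1}\asymp e^b\in\cM$. In particular $1\prec y_i$. It also follows that
\begin{equation}\label{eq:flat}
g\in\cF,\ g\preceq1\quad\Longrightarrow\quad dg/dx_i\prec1\qquad(i\ge1).
\end{equation}
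For if not, ($*$) yields an interval around $x_i$, longer than every real number, on which a function is bounded by a real number while its derivative is at least a positive real number in modulus. This contradicts the mean value theorem.

By \eqref{eq:slope} and \eqref{eq:flat} we cannot have $r_{x_i}\preceq1$. Thus $d\log\abs{f_i}/dx_i=1/r_{x_i}\prec1$ for $i\ge1$. Since $\log\abs{f_i}=\log\abs{f_{i+1}}-x_{i+1}$, we arrive at
\begin{equation}\label{eq:unit}
d\log\abs{f_i}/dx_{i+1}\asymp1,\qquad i\ge0 .
\end{equation}

\emph{Step 4. There is a field $\cK\subset\cF$ as in {\rm(V)}, for some finite $s$, which contains $f$ and is closed under the derivation.}

By (D2) there is a list $a_1=x,a_2,\dots,a_s=f$ in $\cF$ in which each further entry arises from earlier entries and elements of $\cM$ by $\exp$, $\log$ or an $\cS$-definable function. Let $\cK$ be the closure of $\cM\cup\{a_1,\dots,a_s\}$ under $\cS$-definable functions.

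Let $\Psi$ be $\cS$-definable and $\bm b$ a tuple from $\cF$. By $C^1$ cell decomposition, $\bm b$ lies in an $\cS$-definable cell on which $\Psi$ agrees with an $\cS$-definable $C^1$ function $\tilde\Psi$ on an open neighborhood of the cell. By ($*$) the tuple $\bm b$, as a function of $x$, stays in this cell on an interval. Hence $\Psi(\bm b)'=\sum_l\partial_l\tilde\Psi(\bm b)\,b_l'$, which is in $\cK$ whenever all $b_l$ and $b_l'$ are. Together with $(e^a)'=a'e^a$ and $(\log a)'=a'/a$, this shows successively that $a_1',\dots,a_s'\in\cK$, and then that $\cK$ is closed under the derivation.

\emph{Step 5.} We claim that for each $i\ge0$ there is $z_i\in\cK$ with $z_i\asymp y_i$. Given $z_0,\dots,z_{i-1}$, put $g:=fz_0\cdots z_{i-1}\in\cK$. Then $\log\abs{g/f_i}\preceq1$, so \eqref{eq:flat} and \eqref{eq:unit} give $d\log\abs g/dx_{i+1}\asymp1$. This means $g'/g\asymp1/(y_0\cdots y_i)$. Therefore $z_i:=f/g'\in\cK$ satisfies $z_i\asymp y_i$.

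By (V) there are now $0\le j\le s$, real $\alpha_j\ne0,\alpha_{j+1},\dots,\alpha_s$ and a positive $b\in\cM$ with
\[
\sum_{i=j}^s\alpha_ix_{i+1}-\log b\preceq1 .
\]
Differentiate with respect to $x_{j+1}$. By \eqref{eq:flat} the result is $\prec1$. But $\abs{dx_{i+1}/dx_{j+1}}=1/(y_{j+1}\cdots y_i)\prec1$ for $i>j$. Hence $\alpha_j\prec1$, which is impossible for a nonzero real number.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:int}]
Let first $q=1$, and allow infinite integrals for the moment. Take a cell decomposition of $\R^{p+1}$ compatible with $\{f>0\}$ and with the finitely many sets on which \eqref{eq:anti} holds for some fixed $G\in\mathcal G$. Over each cell of $\R^p$, the set $\{x:f(t,x)>0\}$ consists of finitely many points and of intervals $I_1(t),\dots,I_m(t)$ with definable endpoints. On $I_l(t)$, condition \eqref{eq:anti} holds with a single $G_l\in\mathcal G$, which is strictly increasing there.

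Let $\Delta_l(t)\in(0,\infty]$ be the increment of $G_l(t,\cdot)$ over $I_l(t)$, and put $J:=\sum_l\Delta_l$. Then $J$ is definable, and $J(t)<\infty$ iff $\int f(t,x)\,dx<\infty$. If $0<J(t)<\infty$, the map
\[
x\mapsto\frac{\Delta_1(t)+\dots+\Delta_{l-1}(t)+G_l(t,x)-\inf_{I_l(t)}G_l(t,\cdot)}{J(t)},\qquad x\in I_l(t),
\]
is a bijection of $\bigcup_lI_l(t)$ onto $(0,1)$ minus finitely many points. Let $\psi(t,\cdot)$ be its inverse, and let $h(t,u)$ be the value of $f/\partial_xG_l$ at $(t,\psi(t,u))$. In all remaining cases put $\psi:=0$ and $h:=1$. Whenever $J(t)<\infty$, equation \eqref{eq:subst} is the substitution rule.

For $q>1$ we use induction. Write $y=(\tilde y,y_q)$ and apply the above with parameters $(t,\tilde y)$ and with $\eps/2$, to obtain $J_1,\psi_1,h_1$. For each $t$ the set $\{\tilde y:J_1(t,\tilde y)=\infty\}$ is null. We replace $f$ and $J_1$ by zero on it, which is a definable change. Now $J_1(t,\cdot)$ is integrable, and the induction hypothesis for $J_1$ and $\eps/2$ gives $J,\tilde\psi,\tilde h$. With $\tilde y=\tilde\psi(t,\tilde u)$ put
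\[
\psi(t,u):=\bigl(\tilde y,\psi_1(t,\tilde y,u_q)\bigr),\qquad h(t,u):=\tilde h(t,\tilde u)\,h_1(t,\tilde y,u_q).
\]
Fubini's theorem yields \eqref{eq:subst}.
\end{proof}

\begin{rem}
The theorem is false for $\eps=0$ and $\cS=\R_{\rm an}$, since $\int_0^te^{y^2}dy$ is not definable in that case \cite{DMM97}.
\end{rem}

\section{Iterated-logarithm neighborhoods}\label{sec:nbh}

We come to the main result.

\begin{theorem}\label{thm:main}
Every explicit copula $C$ satisfies the extreme value condition. More precisely, there are $\nu\in\N$ and a $D$-norm such that
\begin{equation}\label{eq:incr}
\sup_{a\in[1/2,1]}\ \sup_{\bm x\in[0,1]^d}\abs{\ell_{ac}(\bm x)-\ell_c(\bm x)}=O(\beta_\nu(c)),\qquad c\downarrow0,
\end{equation}
and, uniformly as $\bm u\uparrow\one$,
\begin{equation}\label{eq:rate}
C(\bm u)=1-\norm{\bm u-\one}_D+O\Bigl(\frac{\norm{\bm u-\one}_\infty}{L_\nu(\norm{\bm u-\one}_\infty)}\Bigr).
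\end{equation}
\end{theorem}

Near zero, $\beta_\nu$ is increasing and slowly varying, $\beta_\nu=o(\beta_{\nu+1})$, and
\begin{equation}\label{eq:prim}
\int_0^c\beta_\nu(s)\,\frac{ds}s=\frac1{L_\nu(c)} .
\end{equation}
Call a function of $c$ \emph{negligible} if it is $O(\beta_\nu(c))$ as $c\downarrow0$ for some $\nu$. Finite sums of negligible functions are negligible. In this section Theorem \ref{thm:int} is always applied with $e^\eps=2$, and integrals in $u$ extend over $(0,1)^q$.

\begin{lemma}\label{lem:osc}
Let $w:(0,c_0]\times(0,1)^q\to\R$ be bounded and definable. Then
\[
W(c):=\int\sup_{s\in[c/2,c]}\abs{w(s,u)-w(c,u)}\,du
\]
is negligible.
\end{lemma}

\begin{proof}
By the monotonicity theorem, the total variation of $w(\cdot,u)$ is bounded by a constant $K$ not depending on $u$. Hence $\sum_{i\ge0}W(2^{-i}c)\le K$ for all $c$, and $\int_0^{c_0}W(c)\,dc/c\le K\log2$.

Theorem \ref{thm:int} gives a definable $\tilde W$ with $W/2\le\tilde W\le2W$. Applied again, it gives a definable $J$ with $B/2\le J\le2B$, where $B(c):=\int_0^c\tilde W(s)\,ds/s$. Thus $J(c)\to0$. If $J$ does not vanish near zero, then $v\mapsto1/J(1/v)$ eventually increases to infinity, and we apply (D3) to its inverse. In either case $J\le1/L_\nu$ near zero for some $\nu$, so that $B\le2/L_\nu$.

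By (D1), either $\tilde W>3\beta_\nu$ near zero or $\tilde W\le3\beta_\nu$ near zero. The first case is excluded by \eqref{eq:prim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $C$ be the copula of $\bm X=g(\bm Y)$, where $\bm Y$ has density $f$. Let $F_j$ be the df of $X_j$ and $\omega_j\le\infty$ its upper endpoint. Throughout, $c$ is small. Since $F_j$ need not be definable, we first replace it by a definable substitute.

\emph{Step 1: the margins.} By Theorem \ref{thm:int},
\[
1-F_j(x)=H_j(x)\int h_j(x,u)\,du
\]
with definable $H_j$ and $h_j$, where $1/2\le h_j\le2$. The function $H_j$ is positive below $\omega_j$ and tends to zero at $\omega_j$. So it is continuous and strictly decreasing on an interval $(\omega_j',\omega_j)$. Put $V_j:=H_j(X_j)$ if $X_j$ is in this interval, and $V_j:=1$ otherwise. Then $V_j=v_j(\bm Y)$ with a definable $v_j>0$.

For small $v>0$ we have $\{V_j<v\}=\{X_j>H_j^{-1}(v)\}$ almost surely. Hence $P(V_j<v)$ is continuous for small $v\ge0$, and
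\[
\kappa_j(v):=\frac{P(V_j<v)}v=\int h_j(H_j^{-1}(v),u)\,du\in[1/2,2].
\]
By Lemma \ref{lem:osc}, $\sup_{v'\in[v/2,v]}\abs{\kappa_j(v')-\kappa_j(v)}$ is negligible. Therefore, for some $K$ and $\nu$,
\begin{equation}\label{eq:strip}
P(v'\le V_j<v)\le4(v-v')+Kc\,\beta_\nu(c),\qquad 0\le v'\le v\le c .
\end{equation}
Indeed, for $v'\le v/2$ the left side is at most $2v\le4(v-v')$. For $v'>v/2$ write it as $(v-v')\kappa_j(v)+v'(\kappa_j(v)-\kappa_j(v'))$.

\emph{Step 2: a common space for all thresholds.} Apply Theorem \ref{thm:int} to $f(y)1\{\min_jv_j(y)<c\}$, with parameter $c$. Its integral lies in $[c/2,2dc]$. Put
\[
w(c,u):=\frac{J(c)h(c,u)}c\in[1/8,8d],\qquad Z_j(c,u):=\frac{v_j(\psi(c,u))}c .
\]
For $\bm z\in[0,1]^d$, equation \eqref{eq:subst} gives
\[
Q_c(\bm z):=\frac{P(V_j<cz_j\text{ for some }j)}c=\int1\{Z_j(c,u)<z_j\text{ for some }j\}\,w(c,u)\,du .
\]
Likewise \eqref{eq:subst}, \eqref{eq:strip} and $w\ge1/8$ give
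\begin{equation}\label{eq:strip2}
\int1\{z'\le Z_j(c,u)<z\}\,du\le32(z-z')+8K\beta_\nu(c),\qquad0\le z'\le z\le1 .
\end{equation}

\emph{Step 3: neighboring thresholds.} We show that
\begin{equation}\label{eq:Q}
\sup_{a\in[1/2,1]}\ \sup_{\bm z\in[0,1]^d}\abs{Q_{ac}(\bm z)-Q_c(\bm z)}\quad\text{is negligible.}
\end{equation}
We have
\[
\abs{Q_{ac}(\bm z)-Q_c(\bm z)}\le\int\abs{w(ac,u)-w(c,u)}\,du+8d\sum_{j=1}^dN_j(c,a,z_j),
\]
where
\[
N_j(c,a,z):=\int\bigl|1\{Z_j(c,u)<z\}-1\{Z_j(ac,u)<z\}\bigr|\,du .
\]
The first term is covered by Lemma \ref{lem:osc}. Fix $j$. By Theorem \ref{thm:int}, $N_j$ is within a factor $2$ of a definable function of $(c,a,z)$. Choose definably a point $(a(c),z(c))\in[1/2,1]\times[0,1]$ at which that function is at least half its supremum. Then
\[
\sup_{a,z}N_j(c,a,z)\le8N_j(c,a(c),z(c)).
\]
Put $c':=a(c)c$ and $\chi(s,u):=1\{Z_j(s,u)<z(s)\}$. Using \eqref{eq:strip2} at $c'$, we get
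\[
N_j(c,a(c),z(c))\le\int\abs{\chi(c,u)-\chi(c',u)}\,du+32\abs{z(c)-z(c')}+8K\beta_\nu(c').
\]
The functions $\chi$ and $z$ are bounded and definable. By Lemma \ref{lem:osc} the right side is negligible, which proves \eqref{eq:Q}.

\emph{Step 4: return to the copula.} Enlarge $\nu$ so that the supremum in \eqref{eq:Q} is $O(\beta_\nu(c))$. Let $\bm x\in[0,1]^d$. Since $P(V_j<2c)\ge c$, there are $z_j\in[0,1]$ with $P(V_j<2cz_j)=cx_j$. Apply \eqref{eq:Q} at $2c$ to the vector with $j$-th entry $z_j$ and all other entries zero. This gives
\[
P(V_j<2acz_j)=acx_j+O(c\beta_\nu(c)),
\]
uniformly in $\bm x$ and $a\in[1/2,1]$. Up to null sets, $\{V_j<2acz_j\}$ and $\{F_j(X_j)>1-acx_j\}$ are both upper level sets of $X_j$, so one contains the other. Their symmetric difference thus has probability $O(c\beta_\nu(c))$. Taking unions over $j$ and using \eqref{eq:Q} again, we obtain
\[
\ell_{ac}(\bm x)=2Q_{2ac}(\bm z)+O(\beta_\nu(c))=2Q_{2c}(\bm z)+O(\beta_\nu(c)).
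\]
As $\bm z$ does not depend on $a$, this proves \eqref{eq:incr}.

By \eqref{eq:incr} and \eqref{eq:prim}, uniformly for $0<s\le c$ and $\bm x\in[0,1]^d$,
\[
\abs{\ell_s(\bm x)-\ell_c(\bm x)}=O\Bigl(\sum_{i\ge0}\beta_\nu(2^{-i}c)\Bigr)=O\bigl(1/L_\nu(c)\bigr).
\]
So $\ell_c$ converges uniformly on $[0,1]^d$, at this rate, to a continuous function $\ell$. Because $\ell_c(\lambda\bm x)=\lambda\ell_{\lambda c}(\bm x)$, the limit exists on $[0,\infty)^d$ and is homogeneous. Hence $C^n(\one+\bm x/n)\to\exp(-\ell(-\bm x))$ for $\bm x\le\bm0$. This limit is a max-stable df with standard negative exponential margins, so $\ell$ is a $D$-norm. The choice $c=\norm{\bm u-\one}_\infty$ gives \eqref{eq:rate}.
\end{proof}

Neither \eqref{eq:incr} nor \eqref{eq:rate} can be improved.

\begin{exam}[Every depth occurs]\label{ex:sharp}
Fix $\nu$ and a small $t_0\le1/2$. Put $\Delta(0):=0$ and $\Delta(t):=t/L_\nu(t)$ on $(0,t_0]$, and extend $\Delta$ affinely to $[t_0,1]$ with $\Delta(1)=1$. On $(0,t_0)$ we have $\Delta'=1/L_\nu+\beta_\nu\in(0,1)$. So $\Delta$ is increasing and $2$-Lipschitz with $\Delta(t)\le t$. By \cite{FN},
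\[
K_\Delta(x,y):=\min\bigl\{x,\,y,\,(\Delta(x)+\Delta(y))/2\bigr\}
\]
is then a copula with diagonal $\Delta$. Its survival copula $C_\nu$ is given by $1-C_\nu(1-x,1-y)=x+y-K_\Delta(x,y)$ and is explicit by Example \ref{ex:closed}. The $D$-norm of $C_\nu$ is $\norm\cdot_1$, and for small $c$
\begin{equation}\label{eq:sharp}
\ell_c(\one)=2-\frac1{L_\nu(c)},\qquad \ell_{c/2}(\one)-\ell_c(\one)\sim\beta_\nu(c)\log2 .
\end{equation}
\end{exam}

\begin{rem}
If the function $C$ is itself $\cS$-definable, e.g., semialgebraic, then it is in a $\delta$-neighborhood for some $\delta>0$. Indeed, $\sup_{[0,1]^d}\abs{\ell_c-\ell}$ is then $\cS$-definable and tends to zero, and $\cS$ is polynomially bounded.

This does not extend to semialgebraic models with latent variables. Let $\bm X=-(Y_0Y_1,Y_0Y_2)$ with independent $Y_i$, uniform on $(0,1)$. Then $P(X_1>-s)=s(1+\log(1/s))$ and $P(X_1>-s,X_2>-s)=2s-s^2$. Hence $2-\ell_c(\one)\sim2/L_1(c)$.
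\end{rem}

\section{The test without a $\delta$-neighborhood}\label{sec:test}

Let $\bm U^{(1)},\dots,\bm U^{(n)}$ be independent with df $C$, and fix $k\ge2$. Let $n_j(c)$ count the observations with at least one component above $1-c/j$. The statistic of \cite{AF} is
\[
T_n(c):=\frac{\sum_{j=1}^k\bigl(j\,n_j(c)-\bar n(c)\bigr)^2}{\bar n(c)},\qquad \bar n(c):=\frac1k\sum_{j=1}^kj\,n_j(c).
\]
Assume $c_n\to0$ and $nc_n\to\infty$. According to \cite[Theorem 4.1]{AF},
\begin{equation}\label{eq:limit}
T_n(c_n)\to_D\sum_{i=1}^{k-1}\frac{\xi_i^2}{4\sin^2(i\pi/(2k))}
\end{equation}
with independent standard normal $\xi_i$, provided that $C$ is in a $\delta$-neighborhood and $nc_n^{1+2\delta}\to0$. For explicit copulas the first of these two assumptions can be dropped, and the second has an exact replacement.

\begin{theorem}\label{thm:test}
Let $k\ge2$, $c_n\to0$ and $nc_n\to\infty$. Then \eqref{eq:limit} holds for every explicit copula iff
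\begin{equation}\label{eq:cond}
nc_n\,\beta_\nu(c_n)^2\to0\qquad\text{for every }\nu\in\N .
\end{equation}
If \eqref{eq:cond} fails, then $T_n(c_n)\to\infty$ in probability along a subsequence for one of the bivariate copulas $C_\nu$ of Example \ref{ex:sharp}.
\end{theorem}

Condition \eqref{eq:cond} holds if $nc_n=O((\log n\,\log\log n)^2)$. It fails, with $\nu=2$, if $nc_n\ge(\log n)^{2+\eps}$ for some $\eps>0$.

\begin{proof}
Let $C$ be explicit. By Theorem \ref{thm:main}, $\ell_c(\one)\to m_D:=\norm\one_D$. For $1\le j\le k$ put
\[
Y_{n,j}:=\frac{j\,n_j(c_n)-nc_n\ell_{c_n/j}(\one)}{(nc_nm_D)^{1/2}},\qquad
b_{n,j}:=\Bigl(\frac{nc_n}{m_D}\Bigr)^{1/2}\bigl(\ell_{c_n/j}(\one)-\ell_{c_n}(\one)\bigr).
\]
The vector $\bm Y_n$ is a sum of $n$ independent centered vectors, which are uniformly $O((nc_n)^{-1/2})$. Since the exceedance events are nested, $\operatorname{Cov}(Y_{n,i},Y_{n,j})\to\min(i,j)$. Lindeberg's theorem gives $\bm Y_n\to_D\bm B:=(B(1),\dots,B(k))$ for a standard Brownian motion $B$. In particular $\bar n(c_n)/(nc_nm_D)\to1$ in probability. If $\Pi$ denotes the orthogonal projection onto the vectors in $\R^k$ with sum zero, then
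\[
T_n(c_n)=(1+o_P(1))\,\norm{\Pi(\bm Y_n+\bm b_n)}_2^2 .
\]
The law of $\norm{\Pi\bm B}_2^2$ is the limit in \eqref{eq:limit}; see the proof of \cite[Theorem 4.1]{AF}. Applying \eqref{eq:incr} at most $\lceil\log_2k\rceil$ times gives $\bm b_n=O((nc_n)^{1/2}\beta_\nu(c_n))$. So \eqref{eq:cond} implies \eqref{eq:limit}.

Suppose that \eqref{eq:cond} fails for some $\nu$. Then $nc_n\beta_{\nu+1}(c_n)^2\to\infty$ along a subsequence. For $C=C_{\nu+1}$, equation \eqref{eq:sharp} gives $b_{n,2}-b_{n,1}\to\infty$ along it, and hence $\norm{\Pi\bm b_n}_2\to\infty$.
\end{proof}

\begin{rem}
For unknown continuous margins, \cite{AF} counts exceedances of empirical quantiles in a subsample of size $m_n$, where $m_n\log(m_n)/n\to0$ and $m_nc_n\to\infty$. By \cite[Lemma 4.3]{AF}, estimating the quantiles changes the counts by $o_P((m_nc_n)^{1/2})$. Theorem \ref{thm:test} therefore holds for that statistic as well, with $m_n$ in place of $n$ in \eqref{eq:cond}.

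Within the class of explicit models, a rejection can thus only point to slow convergence in \eqref{eq:ev}, never to a failure of \eqref{eq:ev}.
\end{rem}

\section{Stochastic processes}\label{sec:proc}

Since Theorem \ref{thm:int} is uniform in the parameters, it also applies to a continuum of margins.

\begin{theorem}\label{thm:proc}
Let $T\subset\R$ be a nonempty finite set or $[0,1]$. Let $X_t=g(t,\bm Y)$, $t\in T$, where $g$ and the density of $\bm Y$ on $\R^q$ are definable. Suppose that the sample paths and the marginal df $F_t$ are continuous, and put
\begin{align*}
p(c)&:=P(F_t(X_t)>1-c\text{ for some }t\in T),\\
\bar p(c)&:=P(F_t(X_t)>1-c\text{ for all }t\in T).
\end{align*}
Then $p(c)/c$ has a limit in $[1,\infty]$ as $c\downarrow0$. Each of $p$ and $\bar p$ is either regularly varying at zero or $O(c^\kappa)$ for every $\kappa$.
\end{theorem}

\begin{proof}
Let $\pi$ be $p$ or $\bar p$, and let $\eps>0$. By Theorem \ref{thm:int}, $1-F_t(x)$ is within a factor $e^\eps$ of a definable function $H(t,x)$. The set of $y$ such that $H(t,g(t,y))<c$ for some $t$, or for all $t$, is definable jointly with $c$. A second application of Theorem \ref{thm:int} therefore gives a definable $J$ with
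\[
e^{-\eps}J(e^{-\eps}c)\le\pi(c)\le e^{\eps}J(e^{\eps}c).
\]
As $J(c)/c$ has a limit in $[0,\infty]$, we get $\limsup\pi(c)/c\le e^{4\eps}\liminf\pi(c)/c$. Together with $p(c)\ge c$, this proves the first assertion.

If $J$ vanishes near zero, so does $\pi$. Otherwise the definable function $cJ'(c)/J(c)$ has a limit $\kappa$. Then $\log\pi(c)/\log c\to\kappa$, so $\kappa\in[0,\infty]$ does not depend on $\eps$. If $\kappa=\infty$, then $\pi$ decays faster than every power. If $\kappa<\infty$, then $J$ is regularly varying with index $\kappa$. For $a>0$, all limit points of $\pi(ac)/\pi(c)$ are then within a factor $e^{2\eps(1+\kappa)}$ of $a^\kappa$. Let $\eps\downarrow0$.
\end{proof}

For two components, this says that the regular variation of $\bar p$ assumed by Ledford and Tawn \cite{LT} holds for every explicit copula, unless $\bar p$ decays faster than every power. We close with two examples that mark the limits of Theorem \ref{thm:main}.

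\begin{exam}[Function space]
The limit of $p(c)/c$ can be infinite. Let $X_t=Y_1\cos t+Y_2\sin t$, $t\in[0,1]$, with independent standard normal $Y_1,Y_2$. Polar coordinates give $P(\sup_tX_t>x)\ge e^{-x^2/2}/(2\pi)$ for $x>0$, and so $p(c)/c\to\infty$. Thus this copula process is not in a functional max-domain of attraction in the sense of \cite[Section 5]{AF}, although all its finite dimensional copulas satisfy \eqref{eq:ev}.
\end{exam}

\begin{exam}[Infinitely many latent variables]
Start a Markov chain at a uniform point of $(1/2,1]^2$. At each step toss a fair coin, and either halve the current point or replace it by a new uniform point of $(1/2,1]^2$. At every finite time the state is explicit and has continuous margins.

A rv $\bm V$ with the stationary law is uniform on $(2^{-i-1},2^{-i}]^2$ with probability $2^{-i-1}$, $i\ge0$. So the df of $\one-\bm V$ is a copula. For this copula $\ell_c(\one)=1$ at $c=2^{-i}$, whereas $\ell_c(\one)=7/6$ at $c=\frac34\,2^{-i}$. Hence \eqref{eq:ev} fails in the stationary limit.
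\end{exam}

\end{document}
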